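# Stability of the Browder–Minty theorem under non-monotone perturbations in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider coercive mixed variational inequalities in a reflexive Banach space $X$ whose operator is monotone only up to an error $\varepsilon\|x-y\|$. Suppose that the operator is $L$-Lipschitz and that coercivity holds on a sphere of radius $R$, and put $n=\log(2+LR/\varepsilon)$. We prove that there is always a point with residual $O(\varepsilon n)$. For problems that may include convex constraints, the worst-case residual as $n\to\infty$ has exact order $\varepsilon n^{1-1/p}$ in $\ell_p$ and $\varepsilon n^{1-1/\max\{2,p\}}$ in $L^p(0,1)$, $1<p<\infty$. In some reflexive spaces it has order $\varepsilon n$. If $X$ is separable and infinite-dimensional, a bound $O(\varepsilon)$ independent of $L$ and $R$ holds if and only if $X^*$ is asymptotic-$c_0$. Among these spaces it therefore holds in Tsirelson's space and fails in every uniformly convex one. For spaces whose duality mapping is uniformly monotone of power type, we apply the existence theorem to regularization with non-monotone Lipschitz approximations that converge only pointwise.

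**Keywords:** mixed variational inequality, non-monotone perturbations, Browder–Minty theorem, asymptotic structure, regularization

## 1 Introduction

Monotonicity takes the place of compactness in much of the existence theory for nonlinear problems, but it is easily lost when an operator is measured or discretized. Throughout, $X$ is a real reflexive Banach space and $\varphi:X\to\mathbb R\cup\{+\infty\}$ is a proper convex lower semicontinuous functional with domain $D$. Given $A:X\to X^*$ and $f\in X^*$, the mixed variational inequality asks for $x_0\in D$ such that

$$\langle Ax_0-f,y-x_0\rangle+\varphi(y)-\varphi(x_0)\ge0,\quad\forall y\in X.\tag{1}$$

The Browder–Minty theorem [1,2], in its form for inequalities (see [3]), gives a solution when $A$ is monotone and hemicontinuous and the problem is coercive.

Regularization of (1) with inexact data goes back to Liskovets [4]; see also [5]. Thuy [6] allowed a non-monotone approximation $A_h$ of $A$, and relaxed the regularized inequality by a multiple of $\|y-x\|$. The relaxed inequality is solvable because the regularized solution for the exact operator satisfies it. This argument needs a monotone operator close to $A_h$, uniformly on bounded sets.

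We ask what remains of the theory when one knows only that the given operator nearly satisfies the monotonicity inequality. Such an operator need not be uniformly close to any monotone one (Remark 2.1).

For $B:D\to X^*$, we call $x\in D$ a *$\mu$-solution* for $(B,\varphi)$ if

$$\langle Bx,y-x\rangle+\varphi(y)-\varphi(x)\ge-\mu\|y-x\|,\quad\forall y\in X.\tag{2}$$

Equivalently, $Bx+\partial\varphi(x)$ contains an element of norm at most $\mu$. For $\varepsilon,R>0$, $x_*\in D$ and an integer $n\ge1$, consider the following conditions.

**(H1)** $B$ is *$\varepsilon$-monotone*: $\langle Bx-By,x-y\rangle\ge-\varepsilon\|x-y\|$ for all $x,y\in D$.

**(H2)** $\|Bx-By\|\le\varepsilon$ whenever $x,y\in D$ and $\|x-y\|\le2^{-n}R$.

**(H3)** $\langle Bx,x-x_*\rangle+\varphi(x)-\varphi(x_*)\ge0$ whenever $x\in D$ and $\|x-x_*\|=R$.

Every uniformly continuous operator satisfies (H2) for some $n$. For an $L$-Lipschitz operator one may take $n=\lceil\log_2(2+LR/\varepsilon)\rceil$. Our existence theorem uses only the following consequence of (H1).

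**(H1′)** For every $y\in D$ and $\theta>0$ there is a weak neighborhood $O$ of $y$ such that $\langle Bx,x-y\rangle\ge-\varepsilon\|x-y\|-\theta$ for all $x\in O\cap D$ with $\|x-x_*\|\le R$.

Under (H1) one may take $O=\{x:\langle By,x-y\rangle>-\theta\}$.

Let $\mu_X(n)$ be the infimum of the numbers $\mu\geq 0$ such that every pair $(B,\varphi)$ satisfying (H1)–(H3) has a $\mu\varepsilon$-solution. We prove that $\mu_X(n)\le700(1+n)$ in every reflexive space, and we obtain the following orders.

| Space $X$ | Order of $\mu_X(n)$ |
|---|---|
| $\ell_p$, $1<p<\infty$ | $n^{1-1/p}$ |
| $L^p(0,1)$, $1<p<\infty$ | $n^{1-1/\max\{2,p\}}$ |
| $(\bigoplus_{k\ge2}\ell_k)_{\ell_2}$ | $n$ |
| Tsirelson's space | $1$ |

We also determine all separable infinite-dimensional reflexive spaces for which $\mu_X$ is bounded.

Condition (H1) was studied by Jofré, Luc and Théra [7]. For the larger class of premonotone operators, Iusem, Kassay and Sosa [8] proved a surjectivity theorem in finite dimensions, where Brouwer's theorem is available. Maximality and local boundedness for related classes are treated in [9,10]. Surjectivity under other relaxations of monotonicity in Hilbert space is considered in [11]. Our lower bound is related to Goebel's minimal displacement problem [12]. We know of no earlier existence theorem under (H1)–(H3) in general reflexive spaces with a residual that is linear in $\varepsilon$ up to a logarithm.

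In the next section we prove an upper and a lower bound for $\mu_X$, derive the results above from them, and return to regularization. We first give the definitions and two known theorems. For a subspace $V\subset X$, its annihilator in $X^*$ is denoted by $V^\perp$.

**Definition 1.1.** For $u\in X^*$ put $N_0(u)=\|u\|$ and

$$N_{k+1}(u)=\inf_V\ \sup\{N_k(u+g):g\in V^\perp,\ \|g\|\le1\},$$

where $V$ runs over the finite-dimensional subspaces of $X$. Set $\Lambda_X(n)=N_n(0)$.

Thus $\Lambda_X(n)\le n$ is the value of $\|g_1+\dots+g_n\|$ in the asymptotic game of Maurey, Milman and Tomczak-Jaegermann [13], played in $X^*$.

**Definition 1.2.** Let $\lambda_X(n)$ be the supremum of the numbers $\lambda\ge0$ for which there is an array $(g_{jk})_{1\le j\le n,\ k\in\mathbb N}$ in the unit ball of $X^*$ such that

$$\Big\|\sum_{j,k}c_{jk}g_{jk}\Big\|\ge\lambda\min_j\max_k|c_{jk}|\tag{3}$$

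for all finitely supported real families $(c_{jk})$.

**Definition 1.3** (see [13,14]). Let $Z$ be an infinite-dimensional Banach space.

(a) Consider the game in which, in each of $n$ rounds, one player chooses a closed finite-codimensional subspace of $Z$ and the other chooses a unit vector in it. The space $Z$ is *asymptotic-$c_0$* if there is $C$ such that, for every $n$, the first player can force the chosen vectors to be $C$-equivalent to the unit vector basis of $\ell_\infty^n$.

(b) An array $(g_{jk})_{j,k\in\mathbb N}$ whose rows are normalized weakly null sequences in $Z$ *generates the asymptotic model* $(e_j)$ if, for all $n$ and all scalars $b_j$,

$$\Big\|\sum_{j\le n}b_jg_{jk_j}\Big\|\to\Big\|\sum_{j\le n}b_je_j\Big\|\quad\text{as }k_1\to\infty,\quad k_1<\dots<k_n.$$

**Theorem 1.1** (Lin and Sternfeld [15]). *If a convex subset $K$ of a normed space is not totally bounded, there is a Lipschitz map $T:K\to K$ with $\inf_{u\in K}\|u-Tu\|>0$.*

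**Theorem 1.2** (Freeman, Odell, Sarı and Zheng [16]). *Let $Z$ be a separable infinite-dimensional Banach space containing no copy of $\ell_1$. If every asymptotic model generated by a normalized weakly null array in $Z$ is equivalent to the unit vector basis of $c_0$, then $Z$ is asymptotic-$c_0$.*

Finally, $U^s$ denotes the generalized duality mapping, that is, the subdifferential of $\|\cdot\|^s/s$, $s\ge2$. In two places we assume, as in [6], that $U^s$ is single-valued and that, for some $m_s>0$,

$$\langle U^sx-U^sy,x-y\rangle\ge m_s\|x-y\|^s,\quad\forall x,y\in X.\tag{4}$$

This holds in $L^p$, $1<p<\infty$, with $s=\max\{2,p\}$ (see [17]).

## 2 Main results

Translating and rescaling $x$, $B$ and $\varphi$ reduces (H1)–(H3) and (H1′) to the case

$$x_*=0,\qquad\varphi(0)=0,\qquad\varepsilon=R=1.\tag{5}$$

In this case (H2), applied along a segment, gives $\|Bx\|\le\beta:=\|B0\|+2^n$ for all $x\in D$ with $\|x\|\le1$. The set

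$$D_0=\{x\in X:\|x\|\le1,\ \varphi(x)\le\beta\}$$

is a weakly compact subset of $D$.

**Lemma 2.1.** *Assume* (H2), (H3) *and* (5). *Let $P$ be a continuous seminorm on $X$ with $P\ge2\|\cdot\|$. For every finite-dimensional subspace $W\subset X$ there is $x\in D_0\cap W$ such that*

$$\langle Bx,y-x\rangle+\varphi(y)-\varphi(x)+P(y)-P(x)\ge-\|y-x\|,\quad\forall y\in W.\tag{6}$$

**Proof.** Let $Z$ be the closure of $\{x\in D\cap W:\|x\|\le1\}$. It is compact and convex. Choose a finite $2^{-n-1}$-net $\{z_i\}\subset Z\cap D$ of $Z$, and put

$$\tilde Bx=\frac{\sum_iw_i(x)Bz_i}{\sum_iw_i(x)},\qquad w_i(x)=(2^{-n}-\|x-z_i\|)_+.$$

Then $\tilde B$ is continuous on $Z$, and $\|\tilde Bx-Bx\|\le1$ on $Z\cap D$.

Let $|\cdot|$ be a Euclidean norm on $W$ and let $\Psi=\varphi+P$. The proximal map

$$x\mapsto\arg\min_{y\in Z}\{\langle\tilde Bx,y\rangle+\Psi(y)+\tfrac12|y-x|^2\}$$

is continuous from $Z$ into $Z\cap D$. By Brouwer's theorem it has a fixed point $x$. This point minimizes $\langle\tilde Bx,\cdot\rangle+\Psi$ on the unit ball of $W$.

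Comparison with $y=0$ gives $\langle Bx,x\rangle+\varphi(x)\le\|x\|-P(x)\le-\|x\|$. Hence $x\in D_0$, and $\|x\|<1$ by (H3). By convexity, $x$ minimizes the same functional on all of $W$. Replacing $\tilde Bx$ by $Bx$ gives (6). □

**Lemma 2.2.** *Let $V\subset X$ be a finite-dimensional subspace, let $\theta>0$, and let a weak neighborhood $O_y$ be given for each $y\in D_0$. There is a finite set $Y\subset D_0$ such that every $x\in D_0$ satisfies, for some $y\in Y$,*

$$x\in O_y,\qquad\|x-y\|\le2\operatorname{dist}(x,V)+\theta.$$

**Proof.** Take a finite $\theta/4$-net of $\{v\in V:\|v\|\le2\}$. Consider the finitely many closed balls with centers in this net and radii $k\theta/4\le1+\theta/2$, $k\in\mathbb N$. Every $x\in D_0$ lies in one of them whose radius is at most $\operatorname{dist}(x,V)+\theta/2$.

For each such ball $E$, the set $E\cap D_0$ is weakly compact. It is therefore covered by finitely many $O_y$ with $y\in E\cap D_0$. Let $Y$ consist of all the points $y$ so selected. □

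**Theorem 2.1.** *Let $X$ be a reflexive Banach space, and let $(B,\varphi)$ satisfy* (H1′), (H2) *and* (H3). *Then* (2) *has a solution with*

$$\mu=700\,\varepsilon\,(1+\Lambda_X(n)).$$

*In particular, $\mu_X(n)\le700(1+\Lambda_X(n))\le700(1+n)$.*

**Proof.** Assume (5), and put $\Lambda=\Lambda_X(n)$, $m=2n$, $\theta=4^{-m}$ and $a=112$. We construct a penalty $P$, with Lipschitz constant $O(1+\Lambda)$, that forces the solutions of (6) for all large $W$ to lie within $\theta$ of one finite-dimensional subspace.

*Step 1: the penalty.* We choose finite-dimensional subspaces $V_1\subset\dots\subset V_{m+1}$ of $X$, finite sets $Y_j\subset D_0\cap V_{j+1}$, and nonempty finite symmetric subsets $F_j$ of the unit ball of $V_j^\perp$, $1\le j\le m$. Write

$$d_j(x)=\operatorname{dist}(x,V_j),\qquad p_j(x)=\max_{g\in F_j}\langle g,x\rangle,\qquad\psi_j=\varphi+2\|\cdot\|+a\sum_{i<j}p_i.$$

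Each $p_j$ is a seminorm with $p_j\le d_j$. For $j\in\{2k-1,2k\}$, $1\le k\le n$, we require

$$N_{n-k}(u+g)\le N_{n-k+1}(u)+\frac1n\tag{7}$$

for all $u\in F_{j-2}+F_{j-4}+\cdots$ and all $g\in V_j^\perp$ with $\|g\|\le1$. Here an empty sum is $\{0\}$. Only finitely many $u$ occur, so (7) holds as soon as $V_j$ contains a suitable finite-dimensional subspace.

Choose $V_1$ satisfying (7). Suppose that $V_1,\dots,V_j$ and $F_1,\dots,F_{j-1}$ have been chosen, where $j\le m$. For each $y\in D_0$ take $g_{j,y}\in V_j^\perp$ with $\|g_{j,y}\|\le1$ and $\langle g_{j,y},y\rangle=d_j(y)$. By (H1′) and the weak lower semicontinuity of $\psi_j$, there is a weak neighborhood $O_{j,y}$ of $y$ such that

$$\langle Bx+ag_{j,y},x-y\rangle+\psi_j(x)-\psi_j(y)\ge-\|x-y\|-\theta,\quad\forall x\in O_{j,y}\cap D_0.\tag{8}$$

Now make three choices, in this order.

1. Let $Y_j$ be given by Lemma 2.2 for $V_j$, $\theta$ and the neighborhoods $O_{j,y}$.
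2. Choose $V_{j+1}\supset V_j\cup Y_j$ so that, if $j<m$, (7) holds for the index $j+1$. This condition does not involve $F_j$.
3. Choose $F_j$ containing all $g_{j,y}$, $y\in Y_j$, and so large that $p_j\ge\frac23d_j$ on $V_{j+1}$. This is possible because $V_{j+1}/V_j$ is finite-dimensional.

Comparing $x\in X$ with a nearest point of $V_{j+1}$, we obtain

$$p_j(x)\ge\tfrac23d_j(x)-\tfrac53d_{j+1}(x),\quad1\le j\le m.\tag{9}$$

Finally, put $p_{m+1}=d_{m+1}$ and $P=2\|\cdot\|+a\sum_{j=1}^{m+1}p_j$. For any $g_j\in F_j$, iteration of (7) shows that both $g_1+g_3+\dots+g_{m-1}$ and $g_2+g_4+\dots+g_m$ have norm at most $\Lambda+1$. Hence

$$P(x)\le\big(2+a(2\Lambda+3)\big)\|x\|.\tag{10}$$

*Step 2: localization of the Galerkin solutions.* Let $W\supset V_{m+1}$ be finite-dimensional, and let $x=x_W$ be given by Lemma 2.1. We claim that

$$d_{m+1}(x_W)\le\theta.\tag{11}$$

Fix $j\le m$, and take $y\in Y_j\subset W$ with $x\in O_{j,y}$ and $\|x-y\|\le2d_j(x)+\theta$. We have $p_i(y)=0$ for $i>j$, and $p_j(x)-p_j(y)\ge\langle g_{j,y},x-y\rangle$. Thus (6) gives

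$$\langle Bx+ag_{j,y},x-y\rangle+\psi_j(x)-\psi_j(y)+a\sum_{i>j}p_i(x)\le\|x-y\|.$$

Together with (8), this yields

$$a\,p_{j+1}(x)\le2\|x-y\|+\theta\le4d_j(x)+3\theta.\tag{12}$$

Suppose that (11) fails. Then $d_j(x)>\theta$ for every $j$, so (12) gives $p_{j+1}(x)\le d_j(x)/16$ for $1\le j\le m$. By this and (9),

$$p_{j+1}(x)\ge\tfrac14d_{j+1}(x)\ \Longrightarrow\ d_{j+1}(x)\le\tfrac14d_j(x)\ \Longrightarrow\ p_j(x)\ge\tfrac14d_j(x).$$

The first inequality holds for $j=m$, since $p_{m+1}=d_{m+1}$. Downward induction gives $d_{m+1}(x)\le4^{-m}d_1(x)\le\theta$, a contradiction. This proves (11).

*Step 3: passage to $X$.* By (11), all the points $x_W$ lie in finitely many closed balls of radius $2\theta$. The subspaces $W$ are directed by inclusion, so one of these balls, say $E$, contains $x_W$ for a cofinal family of $W$.

Fix $z\in E\cap D$ and put $\Phi(y)=\langle Bz,y\rangle+\varphi(y)$. Let $w$ minimize $\Phi$ on the weakly compact set $E$, and let $M=4+a(2\Lambda+3)$. Note that $8\theta\le2^{-n}$.

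Given $y\in X$, choose $W\ni y$ with $x_W\in E$. Then $\|Bx_W-Bz\|\le1$ by (H2), and (6) and (10) give

$$\Phi(y)\ge\Phi(x_W)-M\|y-x_W\|\ge\Phi(w)-M\|y-w\|-4M\theta.\tag{13}$$

Therefore $\Phi+2M\|\cdot-w\|$ is coercive and has a minimizer $\bar x\in D$. By minimality and (13),

$$2M\|\bar x-w\|\le\Phi(w)-\Phi(\bar x)\le M\|\bar x-w\|+4M\theta.$$

So $\|\bar x-w\|\le4\theta$ and $\|\bar x-z\|\le8\theta$, whence $\|B\bar x-Bz\|\le1$. Minimality also gives $\Phi(y)-\Phi(\bar x)\ge-2M\|y-\bar x\|$ for all $y$. Thus $\bar x$ solves (2) with $\mu=2M+1=448\Lambda+681$. □

For the converse results we need a version of Odell's Schreier unconditionality [18] for several sequences at once. We include the proof.

**Lemma 2.3.** *Let $(g_{jk})_{k\in\mathbb N}$, $1\le j\le n$, be normalized weakly null sequences in $X^*$. There are infinite sets $I_1,\dots,I_n\subset\mathbb N$ such that*

$$\Big\|\sum_j\sum_{k\in I_j}b_{jk}g_{jk}\Big\|\le3\Big\|\sum_j\sum_{k\in I_j}c_{jk}g_{jk}\Big\|\tag{14}$$

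*whenever $(c_{jk})$ is finitely supported, $|b_{jk}|\le|c_{jk}|$ for all $j,k$, and at most $n$ of the $b_{jk}$ are nonzero.*

**Proof.** Put $\theta=1/(9n+3)$. Fix a finite $\theta$-net of $[-1,1]$ and a free ultrafilter $\mathcal U$ on $\mathbb N$. A *pattern* $\pi$ of length $l\le n$ consists of row numbers $j_1,\dots,j_l$ and coefficients $a_1,\dots,a_l$ from the net. There are finitely many patterns.

Let $x^\pi(k_1,\dots,k_l)$ be a point of the unit ball of $X$ at which $\sum_ia_ig_{j_ik_i}$ attains its norm. For $i=l,\dots,1$, let $x^\pi(k_1,\dots,k_{i-1})$ be the weak limit of $x^\pi(k_1,\dots,k_i)$ as $k_i$ runs along $\mathcal U$.

Let $j(r)\in\{1,\dots,n\}$ be congruent to $r$ modulo $n$. We choose $t_1<t_2<\cdots$ and put $u_r=g_{j(r),t_r}$. At stage $r$ we require, for every pattern $\pi$, of length $l$ say, and every increasing tuple $\sigma$ from $\{t_1,\dots,t_{r-1}\}$, including the empty one, that

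$$|\langle u_r,x^\pi(\sigma)\rangle|\le2^{-r}\theta\quad\text{if }|\sigma|\le l,$$

$$\sum_{q<r}|\langle u_q,x^\pi(\sigma,t_r)-x^\pi(\sigma)\rangle|\le\theta\quad\text{if }|\sigma|<l.$$

Each of these finitely many conditions holds for all $t_r$ in a member of $\mathcal U$, so the choice is possible. Put $I_j=\{t_r:j(r)=j\}$.

Let $S=\sum_rc_ru_r$ be a finite sum with $\max_r|c_r|=1$. Let $F=\{r_1<\dots<r_l\}$ with $l\le n$, and write $S_F=\sum_{r\in F}c_ru_r$. Take a pattern with rows $j(r_i)$ and with $|a_i-c_{r_i}|\le\theta$, and put $x_i=x^\pi(t_{r_1},\dots,t_{r_i})$.

If $q\notin F$ and exactly $i$ elements of $F$ are smaller than $q$, write $x_l=x_i+\sum_{i'>i}(x_{i'}-x_{i'-1})$. The two conditions above then give $\sum_{q\notin F}|\langle u_q,x_l\rangle|\le(l+1)\theta$. Hence

$$\|S\|\ge\langle S,x_l\rangle\ge\|S_F\|-(3l+1)\theta\ge\|S_F\|-\tfrac13.$$

Taking $F=\{r\}$ with $|c_r|=1$ shows that $\|S\|\ge2/3$. Thus $\|S_F\|\le\frac32\|S\|$ whenever $|F|\le n$. The vector on the left of (14) is a convex combination of differences $S_F-S_{F'}$ with $|F|,|F'|\le n$, and (14) follows. □

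An infinite-dimensional reflexive space contains a normalized weakly null sequence. So Lemma 2.3 gives $\lambda_X(n)\ge1/3$ whenever $\dim X=\infty$.

**Theorem 2.2.** *There is an absolute constant $c_*>0$ with the following property. For every infinite-dimensional reflexive space $X$ and every $n\ge1$, there is a pair $(B,\varphi)$ satisfying* (H1)–(H3) *and* (5), *with $B$ being $2^n$-Lipschitz on $D$, that has no $\mu$-solution with $\mu<c_*\lambda_X(n)$. In particular, $\mu_X(n)\ge c_*\lambda_X(n)$.*

**Proof.** We place one obstruction at each of $n$ dyadic scales. Their contributions to the residual accumulate, while their violations of monotonicity do not.

*Step 1: one scale.* The set $K=\{u\in c_0:\|u\|_1\le1\}$ is convex and is not totally bounded in the supremum norm. By Theorem 1.1 there are $\kappa\in(0,1)$ and a map $T:K\to K$, Lipschitz in that norm, with $\|u-Tu\|_\infty\ge2\kappa$ for all $u\in K$. We fix them once and for all. Define

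$$G(u)_k=\operatorname{sgn}(w_k)\,(|w_k|-\kappa)_+,\qquad w=u-Tu.$$

Since $\|w\|_1\le2$, the sequence $G(u)$ has at most $2/\kappa$ nonzero entries. With $L_0=4(1+\operatorname{Lip}T)/\kappa$ we therefore have

$$\|G(u)\|_1\le2,\qquad\|G(u)-G(u')\|_1\le L_0\|u-u'\|_\infty,\qquad\langle G(u),u-Tu\rangle\ge2\kappa^2.\tag{15}$$

*Step 2: the operator.* Take an array satisfying (3) with $\lambda=\lambda_X(n)/2\ge1/6$. Put $Q_jx=(\langle g_{jk},x\rangle)_k$, and put $Q_j^*\xi=\sum_k\xi_kg_{jk}$ for finitely supported $\xi$. Then $\|Q_jx\|_\infty\le\|x\|$ and $\|Q_j^*\xi\|\le\|\xi\|_1$.

Let $\gamma=\kappa^2/24$ and $r_j=2^{-j}\gamma$. Define

$$D=\{x:\|Q_jx\|_1\le r_j,\ 1\le j\le n\},\qquad B_0x=\sum_{j=1}^nQ_j^*G(Q_jx/r_j)\quad(x\in D).$$

The set $D$ is closed, convex and symmetric. Let $\varphi_0=2\gamma\|\cdot\|$ on $D$ and $\varphi_0=+\infty$ elsewhere.

By (15), $|\langle B_0x,x\rangle|\le2\sum_jr_j\le2\gamma$, so $(B_0,\varphi_0)$ satisfies (H3) with $x_*=0$ and $R=1$. The Lipschitz constant of $B_0$ is at most $L_0\sum_jr_j^{-1}\le2^{n+1}L_0/\gamma$. For $x,y\in D$ and $t=\|x-y\|$,

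$$|\langle B_0x-B_0y,x-y\rangle|\le L_0\sum_j\frac{\min\{t,2r_j\}^2}{r_j}\le8L_0t.$$

Indeed, the terms with $2r_j\le t$ and those with $2r_j>t$ form two geometric sums, each at most $4t$. Hence, with $\eta=\gamma/(8L_0)$, the pair $(B,\varphi)=(\eta B_0,\eta\varphi_0)$ satisfies (H1)–(H3), and $B$ is $2^n$-Lipschitz.

*Step 3: the residual.* Let $x$ be a $\mu$-solution for $(B,\varphi)$, and put $\mu'=\mu/\eta+2\gamma$. Then $x$ minimizes $\langle B_0x,\cdot\rangle+\mu'\|\cdot-x\|$ on $D$. By the sum rule for subdifferentials, there is $\nu\in X^*$ with

$$\|B_0x+\nu\|\le\mu',\qquad\sigma:=\langle\nu,x\rangle=\sup_{y\in D}\langle\nu,y\rangle\ge0.$$

The set $D$ is the polar of the convex symmetric set

$$\Big\{\sum_jQ_j^*\xi_j:\ \xi_j\text{ finitely supported},\ \sum_jr_j\|\xi_j\|_\infty\le1\Big\}.$$

By the bipolar theorem and reflexivity, for each $\theta>0$ there are finitely supported sequences $\xi_1,\dots,\xi_n$ such that

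$$\sum_jr_j\|\xi_j\|_\infty\le\sigma+\theta,\qquad\Big\|\nu-\sum_jQ_j^*\xi_j\Big\|\le\theta.$$

Put $u_j=Q_jx/r_j\in K$. It follows that

$$\sum_jr_j\big(\|\xi_j\|_\infty-\langle\xi_j,u_j\rangle\big)\le\theta(1+\|x\|).$$

Every term of this sum is nonnegative, and $\langle\xi_j,Tu_j\rangle\le\|\xi_j\|_\infty$. So $\langle\xi_j,u_j-Tu_j\rangle\ge-o(1)$ as $\theta\to0$. By (15), for every $j$,

$$2\|G(u_j)+\xi_j\|_\infty\ge\langle G(u_j)+\xi_j,u_j-Tu_j\rangle\ge2\kappa^2-o(1).$$

Now (3) gives

$$\mu'+\theta\ge\Big\|\sum_jQ_j^*(G(u_j)+\xi_j)\Big\|\ge\lambda\kappa^2-o(1).$$

Thus $\mu'\ge\lambda\kappa^2$. Since $2\gamma\le\lambda\kappa^2/2$, we obtain $\mu\ge\eta\kappa^2\lambda_X(n)/4$. This proves the theorem with $c_*=\eta\kappa^2/4$. □

The two bounds have the same order in $\ell_p$ and $L^p$. Below, $\asymp$ means equality up to positive factors independent of $n$.

**Theorem 2.3.** *Let $1<p<\infty$.*

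*(i) If $X$ satisfies* (4), *then $\Lambda_X(n)\le m_s^{-1/s}n^{1-1/s}$, and so $\mu_X(n)=O(n^{1-1/s})$.*

*(ii) If $X=L^p(0,1)$, then $\mu_X(n)\asymp n^{1-1/\max\{2,p\}}$.*

*(iii) If $X=\ell_p$, then $\mu_X(n)\asymp n^{1-1/p}$.*

*(iv) If $X=(\bigoplus_{k\ge2}\ell_k)_{\ell_2}$, then $\mu_X(n)\asymp n$.*

**Proof.** (i) Put $q=s/(s-1)$. By reflexivity $U^s$ is onto, and its inverse $J$ is the subdifferential of $\|\cdot\|^q/q$ on $X^*$. By (4), $J$ is single-valued and $\|Ju-Jv\|\le(\|u-v\|/m_s)^{q-1}$. Integration along a segment gives

$$\|u+g\|^q\le\|u\|^q+q\langle g,Ju\rangle+m_s^{1-q}\|g\|^q.$$

Taking $V\ni Ju$ in Definition 1.1, we obtain $N_k(u)^q\le\|u\|^q+km_s^{1-q}$ by induction. This proves (i).

For the lower bounds, suppose that $X^*$ contains a copy of $\ell_r$. Splitting its basis into $n$ infinite rows gives $\lambda_X(n)\ge cn^{1/r}$. Here $c>0$ depends only on the embedding, and $c=1$ for an isometric copy. Write $p'=p/(p-1)$.

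(ii) The space $L^{p'}(0,1)$ contains copies of $\ell_{p'}$ and $\ell_2$. Apply Theorem 2.2, and apply (i) with $s=\max\{2,p\}$.

(iii) Here $\lambda_X(n)\ge n^{1/p'}$. In Definition 1.1 let $V$ be spanned by the first $l$ unit vectors, and let $l\to\infty$. Induction gives $N_k(u)^{p'}\le\|u\|^{p'}+k$, so $\Lambda_X(n)\le n^{1/p'}$. Apply Theorems 2.1 and 2.2.

(iv) The dual contains $\ell_{k/(k-1)}$ isometrically for every $k\ge2$. Hence $\lambda_X(n)\ge n$, and the same two theorems apply. □

We next identify the spaces in which the Browder–Minty theorem is stable without loss.

**Theorem 2.4.** *For a separable infinite-dimensional reflexive Banach space $X$, the following are equivalent.*

*(i) $\sup_n\mu_X(n)<\infty$.*

*(ii) There is a constant $C$, depending only on $X$, such that every pair $(B,\varphi)$ satisfying* (H1) *and* (H3), *with $B$ Lipschitz, has a $C\varepsilon$-solution.*

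*(iii) $X^*$ is asymptotic-$c_0$.*

**Proof.** (iii)⇒(i). The closed finite-codimensional subspaces of $X^*$ are exactly the spaces $V^\perp$ with $\dim V<\infty$. Every element of the unit ball of $V^\perp$ is a unit vector of $V^\perp$ multiplied by a number in $[0,1]$. So the strategies in Definition 1.3(a) show that $\Lambda_X$ is bounded, and Theorem 2.1 applies.

(i)⇒(ii). A Lipschitz operator satisfies (H2) for some $n$.

(ii)⇒(iii). By Theorem 2.2, $M=\sup_n\lambda_X(n)$ is finite. Let a normalized weakly null array $(g_{jk})$ in $X^*$ generate an asymptotic model $(e_j)$. Fix $n$, and apply Lemma 2.3 to the first $n$ rows.

We claim that for every $N$ there are $k_j\in I_j$, all greater than $N$, such that

$$\|g_{1k_1}+\dots+g_{nk_n}\|\le3M+1.\tag{16}$$

Otherwise (14) would show that suitable tails of these rows satisfy (3) with $\lambda=M+1/3$, which is impossible.

The indices in (16) need not be increasing, so (16) does not yet bound the model. We therefore use the bound on $\lambda_X$ a second time. Given $N$, apply (16) repeatedly to obtain vectors

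$$w_r=\sum_{j=1}^ng_{j,k_j(r)},\qquad\|w_r\|\le3M+1,\qquad r\in\mathbb N,$$

where $k_j(r)\in I_j$, all indices exceed $N$, and $\max_jk_j(r)<\min_jk_j(r+1)$.

Split the sequence $w_r/(3M+1)$ into $n$ infinite rows. This array cannot satisfy (3) with $\lambda=M+1$. Hence there are a finitely supported $(c_r)$ and indices $r_1<\dots<r_n$ such that

$$|c_{r_j}|\ge1\quad(1\le j\le n),\qquad\Big\|\sum_rc_rw_r\Big\|\le(M+1)(3M+1).$$

From $w_{r_j}$ retain only its $j$-th summand. For $|b_j|\le1$, inequality (14) gives

$$\Big\|\sum_{j=1}^nb_jg_{j,k_j(r_j)}\Big\|\le3(M+1)(3M+1).$$

The indices now satisfy $N<k_1(r_1)<\dots<k_n(r_n)$. Letting $N\to\infty$, we obtain the upper estimate in

$$\tfrac13\max_j|b_j|\le\Big\|\sum_{j=1}^nb_je_j\Big\|\le3(M+1)(3M+1)\max_j|b_j|.$$

The lower estimate follows from (14) with a single nonzero term on its left. The constants do not depend on $n$, so $(e_j)$ is equivalent to the unit vector basis of $c_0$. Since $X^*$ is separable and reflexive, Theorem 1.2 gives (iii). □

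Tsirelson's space, in the notation of Figiel and Johnson [19], is separable and reflexive, and its dual is asymptotic-$c_0$. It therefore has property (ii). No separable infinite-dimensional uniformly convex space has it, because the dual of such a space cannot contain the spaces $\ell_\infty^n$ uniformly.

We now return to the regularization of (1).

**Theorem 2.5.** *Let $X$ satisfy* (4), *let $A:X\to X^*$ be monotone and hemicontinuous, and let $\zeta\in\partial\varphi(x_*)$. Suppose that* (1) *is solvable, and let $x_0$ be its solution nearest to $x_*$. Let $A_k:X\to X^*$ be $\varepsilon_k$-monotone and $L_k$-Lipschitz, let $f_k\in X^*$, and let $\varepsilon_k,\alpha_k>0$. Put*

$$R_k=\Big(\frac{s(\|A_kx_*-f_k+\zeta\|+\varepsilon_k)}{\alpha_k}\Big)^{1/(s-1)},\qquad n_k=\Big\lceil\log_2\Big(2+\frac{L_kR_k}{\varepsilon_k}\Big)\Big\rceil,$$

*and $\mu_k=700\,\varepsilon_k(1+m_s^{-1/s}n_k^{1-1/s})$.*

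*(i) There is $x_k\in D$ such that*

$$\langle A_kx_k+\alpha_kU^s(x_k-x_*)-f_k,y-x_k\rangle+\varphi(y)-\varphi(x_k)\ge-\mu_k\|y-x_k\|,\quad\forall y\in X.\tag{17}$$

*(ii) Put $h_k=\|A_kx_0-Ax_0\|+\|f_k-f\|$. Suppose that $A_ky\to Ay$ for each $y$, that $\alpha_k\to0$, and that $(\mu_k+h_k)/\alpha_k\to0$. Then every sequence of solutions of* (17) *converges strongly to $x_0$.*

**Proof.** (i) Take $B=A_k-f_k$ and the functional $\varphi+\alpha_k\|\cdot-x_*\|^s/s$. Condition (H2) holds with $R_k$ and $n_k$. On the sphere $\|x-x_*\|=R_k$, the expression in (H3) is at least

$$R_k\big(\alpha_kR_k^{s-1}/s-\|A_kx_*-f_k+\zeta\|-\varepsilon_k\big)=0.$$

Theorems 2.1 and 2.3(i) give a $\mu_k$-solution $x_k$. In (2) replace $y$ by $x_k+t(y-x_k)$, use the convexity of $\varphi$, divide by $t$ and let $t\downarrow0$. This gives (17).

(ii) Add (17) with $y=x_0$ to (1) with $y=x_k$. By $\varepsilon_k$-monotonicity, (4) and $\varepsilon_k\le\mu_k$,

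$$m_s\|x_k-x_0\|^s\le\frac{2\mu_k+h_k}{\alpha_k}\|x_k-x_0\|+\langle U^s(x_0-x_*),x_0-x_k\rangle.\tag{18}$$

Hence $(x_k)$ is bounded. For fixed $y\in D$, (17) and $\varepsilon_k$-monotonicity now give

$$\langle A_ky-f_k,y-x_k\rangle+\varphi(y)-\varphi(x_k)\ge-o(1).$$

Thus every weak subsequential limit $\bar x$ of $(x_k)$ satisfies $\langle Ay-f,y-\bar x\rangle+\varphi(y)-\varphi(\bar x)\ge0$ for all $y\in D$. By Minty's lemma, $\bar x$ solves (1).

The solution set is convex, so the choice of $x_0$ gives $\langle U^s(x_0-x_*),x_0-\bar x\rangle\le0$. The upper limit of the right side of (18) is therefore at most zero, and $x_k\to x_0$. □

**Remark 2.1.** Condition (H1) does not imply uniform closeness to a monotone operator, even in the Euclidean plane. Let $\tau$ be truncation to $[-1,1]$, and put

$$B(t,r)=\big(0,\ \tau(r-2\cos(\varepsilon t/4))\big).$$

This operator is $\varepsilon$-monotone, because $\tau$ is nondecreasing with oscillation $2$ and $2\cos(\varepsilon t/4)$ is $\varepsilon/2$-Lipschitz. Suppose that $A=(A_1,A_2)$ is monotone and $\sup\|A-B\|\le h<1$. At the points $z_k=(4\pi k/\varepsilon,(-1)^k)$, monotonicity gives $A_1(z_{k+1})-A_1(z_k)\ge\varepsilon(1-h)/\pi$ for all $k$. This contradicts $|A_1|\le h$.

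**Remark 2.2.** Condition (H1′) is preserved when one adds an operator that maps bounded sets to relatively compact sets. So Theorem 2.1 also covers compact perturbations of $\varepsilon$-monotone operators, provided the sum satisfies (H2) and (H3).

**Remark 2.3.** The separation of odd and even indices in Theorem 2.1 is in the spirit of the blocking technique of Johnson and Zippin [20]. The last step of that proof is a convex form of Ekeland's principle [21]. Theorem 1.2 was used earlier by Baudier, Lancien, Motakis and Schlumprecht [22] for a different nonlinear characterization of reflexive asymptotic-$c_0$ spaces, by concentration on Hamming graphs.

**Remark 2.4.** The examples in Theorem 2.2 use a convex constraint, and no lower bound is asserted for the subclass $\varphi=0$. The exact order of $\mu_X$ is not determined here for spaces in which $\lambda_X$ and $\Lambda_X$ grow at different rates.
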